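# Tilted grids and unrestricted G-optimal designs for kriging models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study G-optimal designs for kriging with two-dimensional inputs and the separable exponential covariance $\sigma^2e^{-\alpha|x-x'|-\beta|y-y'|}$, when the sampling points may be placed anywhere in the plane. The equispaced axis-parallel grid, which is optimal among product designs, is not G-optimal at any sampling density. For all small densities outside an exceptional set of very small measure, we solve the unrestricted problem exactly. In the coordinates $(\alpha x,\beta y)$, the optimal design is a square grid tilted by slightly less than $45^\circ$. Up to translation and reflection, it is the only periodic optimum. For large density $\rho$, we show that the smallest maximum kriging variance among all lattices is asymptotic to $\sigma^2\alpha\beta\log^3\rho/(3\pi^3\rho)$, whereas axis-parallel grids give order $\rho^{-1/2}$. This value is attained, for all covariance parameters at once, by a square grid rotated through a fixed angle. Consequences for adding points to a network and deleting points from it are also given.

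## 1 Introduction

A monitoring network is often required to keep the kriging variance below a given level everywhere, using as few sites as possible (McBratney et al., 1981). A design that minimizes the supremum of the mean squared prediction error ($SMSPE$) is called G-optimal. With two-dimensional inputs, the basic question is where the sites should be when no pattern is imposed on them.

This article studies the question for the Ornstein–Uhlenbeck (OU) sheet, whose covariance is

$$\operatorname{Cov}(Z(x,y),Z(x',y'))=\sigma^2e^{-\alpha|x-x'|-\beta|y-y'|}.\tag{1}$$

Dasgupta et al. (2021) proved that the equispaced grid is G-optimal for this model among product designs $\mathcal S_1\times\mathcal S_2$. They also studied the addition and deletion of grid lines. We remove the product restriction, and find that the orientation of the grid is decisive.

Earlier exact results for this model restrict the shape of the design. Baran et al. (2013) considered monotonic sets, and Baran et al. (2015) considered product grids under the integrated error. Dette and Solinus (2026) optimize products of spatial and temporal designs. For isotropic covariances, Yfantis et al. (1987) compared a few regular patterns numerically, and Künsch et al. (2005) found asymptotically optimal lattices for the average error. Johnson et al. (1990) connected G-optimality with minimax distance designs in the limit of vanishing correlation. We know of no earlier exact solution of the unrestricted planar problem for (1).

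Related questions arise in the theory of crystallization. Theil (2006) and Bourne and Cristoferi (2021) prove optimality of the triangular lattice among all configurations for certain energies. Bétermin et al. (2021) solve a max–min problem for Gaussian sums among lattices. The kriging variance is not a sum of pair interactions, and these results do not apply to it. From Theil's work we take the strategy of charging all error terms to defects and to squared strain.

At high density, the inefficiency of product designs goes back to Ylvisaker (1975). The sparse grids of Smolyak (1963) give $SMSPE$ of order $\log^2\rho/\rho$, which is the optimal order in the periodic version of the problem (Temlyakov, 1993). For lattices in that version, the bounds of Byrenheid et al. (2017) place the order between $\rho^{-1}$ and $\rho^{-1/2}$. Lattices with irrational slopes were used for integration by Frolov (1976), and as space-filling designs by He (2017).

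The main results are the following.

1. A small rotation strictly improves every equispaced axis-parallel grid.
2. At low densities, outside a very small exceptional set, a tilted square grid is exactly G-optimal among **all** designs.
3. At high densities, the best $SMSPE$ among all lattices is determined with its sharp constant, and a design free of the covariance parameters attains it.

Section 2 sets out the model and Section 3 the design criterion. Sections 4 and 5 treat prospective and retrospective designs. Section 6 compares the designs, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Linear model and preliminaries

Let $Z$ have constant mean and covariance (1) on $\mathbb R^2$. A *design* is a locally finite set $X\subset\mathbb R^2$. For simple kriging the mean is taken to be zero, and

$$MSPE(z,X)=\inf_w E\Big(Z(z)-\sum_{p\in X}w_pZ(p)\Big)^2,$$

where $w$ has finite support.

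When $X$ is infinite, ordinary kriging gives the same value. Indeed, the average of many mutually distant observations has arbitrarily small variance, and adding $1-\sum w_p$ times this average makes any predictor unbiased.

The substitution $(x,y)\mapsto(\alpha x,\beta y)$, with division of $Z$ by $\sigma$, reduces the model to the *standardized* case $\sigma=\alpha=\beta=1$. It divides densities by $\alpha\beta$. The standardized reproducing kernel Hilbert space is $\mathcal H=H^1(\mathbb R)\otimes H^1(\mathbb R)$, with

$$\|h\|_{\mathcal H}^2=\tfrac14\iint\big(h^2+h_x^2+h_y^2+h_{xy}^2\big)\,dx\,dy .$$

Let $k_z$ be the covariance function centred at $z$, and let $P_X$ be the orthogonal projection onto the closed span of $\{k_p:p\in X\}$. Then

$$MSPE(z,X)=1-\|P_Xk_z\|_{\mathcal H}^2=\sup\{h(z)^2:\ \|h\|_{\mathcal H}\le1,\ h|_X=0\}.\tag{2}$$

**Lemma 2.1.** *In the standardized model, for every design $X$ and every $M>0$,*
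$$MSPE\big(z,X\cap(z+[-M,M]^2)\big)\le(1+1/M)^4\,MSPE(z,X).$$

*Proof.* Take $z=0$ and $\chi(x,y)=(1-|x|/M)_+(1-|y|/M)_+$. Each factor is a multiplier of norm at most $1+1/M$ on $H^1(\mathbb R)$. If $h$ vanishes on $X\cap[-M,M]^2$, then $\chi h$ vanishes on $X$ and has the same value at $0$. Apply (2). ∎

## 3 Optimal design

For a design $X$, put

$$SMSPE(X)=\sup_{z\in\mathbb R^2}MSPE(z,X),\qquad \operatorname{dens}(X)=\liminf_{T\to\infty}\frac{\#(X\cap[-T,T]^2)}{4T^2}.$$

Let $G(\rho)$ be the infimum of $SMSPE(X)$ over all designs with $\operatorname{dens}(X)\le\rho$. A design attaining it is *G-optimal at density $\rho$*.

**Remark 3.1.** The function $G$ also governs bounded regions. A design of $N$ points in a rectangle $W$ can be repeated periodically. Its maximum $MSPE$ over $W$ is therefore at least $G(N/|W|)$ for simple kriging, and hence for ordinary and universal kriging too. Conversely, by Lemma 2.1, a planar design can be cut down to $W$ and a margin of $M$ correlation lengths at the cost of a factor $(1+1/M)^4$ in the simple kriging error.

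For the axis-parallel grid with spacings $d$ and $\delta$, Dasgupta et al. (2021, Appendix C) obtain

$$SMSPE=\sigma^2\Big(1-\frac{4}{(e^{\alpha d}+1)(e^{\beta\delta}+1)}\Big).\tag{3}$$

At density $\rho$, this is smallest when $\alpha d=\beta\delta=(\alpha\beta/\rho)^{1/2}$.

**Theorem 3.1.** *Let $X_\theta$ be an equispaced axis-parallel grid $X_0$ rotated through the angle $\theta$. There is $c>0$ such that $SMSPE(X_\theta)\le SMSPE(X_0)-c|\theta|$ for all small $|\theta|$. In particular, $X_0$ is never G-optimal.*

*Proof.* For $z$ inside a cell of $X_0$, the kriging weights $w_p(z)$ are positive on the four corners and vanish elsewhere. The error has its unique maximum over the cell at the centre $z_c$.

Use the same weights after the rotation $T_\theta$. With $k$ the correlation function, the error divided by $\sigma^2$ is
$$v_\theta(z)=1-2\sum_pw_pk(T_\theta(z-p))+\sum_{p,q}w_pw_qk(T_\theta(p-q)).$$

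Near $(0,z_c)$, all terms are smooth in $(\theta,z)$ except those in which $p-q$ is a side of the cell. By reflection symmetry, the smooth terms have total $\theta$-derivative zero at $(0,z_c)$. Each side term is multiplied by $1-c'|\theta|+O(\theta^2)$ with $c'>0$. Hence $v_\theta(z)\le v_0(z)-c|\theta|$ on a fixed neighbourhood of $z_c$.

On the rest of the cell, continuity keeps $v_\theta$ below $v_0(z_c)$ by a fixed amount for small $\theta$. ∎

## 4 Prospective designs

### 4.1 Low density: the exact optimum among all designs

Let $\Lambda(a,s)$ be the lattice generated by

$$\Big(\frac{a+s}{2\alpha},\ \frac{a-s}{2\beta}\Big)\qquad\text{and}\qquad\Big(-\frac{a-s}{2\alpha},\ \frac{a+s}{2\beta}\Big).$$

In standardized coordinates it is a square grid rotated through $45^\circ-\arctan(s/a)$. Neighbouring points have correlation $e^{-a}$, and $\Lambda(a,-s)$ is its mirror image.

For large $a$, exactly one $s=s(a)\in[0.6,0.8]$ makes the $MSPE$ at the cell centres equal to that at the edge midpoints (Result B.1). Write

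$$\Lambda_a=\Lambda(a,s(a)),\qquad \rho_a=\operatorname{dens}(\Lambda_a)=\frac{2\alpha\beta}{a^2+s(a)^2}.$$

The density $\rho_a$ decreases continuously to zero as $a\to\infty$.

**Theorem 4.1.** *There are an absolute constant $a_0$ and a set $\mathcal E\subset[a_0,\infty)$, with Lebesgue measure $|\mathcal E\cap[A,\infty)|\le e^{-A^2/600}$ for $A\ge a_0$, such that the following hold for every $a\in[a_0,\infty)\setminus\mathcal E$.*

*(i) For simple and ordinary kriging, $\Lambda_a$ is G-optimal at density $\rho_a$ among all designs.*

*(ii) Every periodic G-optimal design at this density is a translate of $\Lambda_a$ or of its mirror image.*

*(iii) As $a\to\infty$,*
$$s(a)=\log2-4e^{-a}+O(e^{-1.4a}),\qquad G(\rho_a)=\sigma^2\big(1-2e^{-a}-3e^{-2a}+O(e^{-2.4a})\big).$$

*Proof.* See Appendices A–D. ∎

The set $\mathcal E$ arises because the covariance has creases along the coordinate axes. We exclude the values of $a$ for which a very distant grid point lies extremely close to one of the relevant creases. This resembles the exclusion of small divisors in classical perturbation theory. The optimal value can still be given at every small density.

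**Corollary 4.1.** *As $\rho\to0$, with no exceptional set,*
$$G(\rho)=\sigma^2\big(1-2e^{-t}+O(e^{-2t})\big),\qquad t=\big(2\alpha\beta/\rho-\log^22\big)^{1/2}.$$

*Proof.* If $\rho=\rho_a$, then $t=a+O(e^{-a})$. There are non-exceptional values on both sides of $a$ within distance $e^{-a}$, and $G$ is monotone. ∎

### 4.2 High density: the optimum among all lattices

Write $\langle t\rangle=(1+t^2)^{1/2}$. The dual of a lattice $\Lambda$ is
$$\Lambda^*=\{m:\ m\cdot p\in2\pi\mathbb Z\text{ for all }p\in\Lambda\}.$$

**Definition 4.1.** A lattice of density $\rho$ is *$H$-admissible* if $\langle m_1\rangle\langle m_2\rangle\ge\rho/H$ for all nonzero $m\in\Lambda^*$.

For example, rotate a square grid through an angle $\theta$ whose tangent $t$ is badly approximable, such as $t=(\sqrt5-1)/2$. Its dual vectors satisfy
$$|m_1m_2|=4\pi^2\rho\cos^2\theta\,|j-kt|\,|jt+k|,\qquad j,k\in\mathbb Z.$$
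One of the last two factors is at least $c(|j|+|k|)$, and the other is at least $c/(|j|+|k|)$. The grid is thus $H$-admissible with $H$ independent of $\rho$.

**Theorem 4.2.** *As $\rho\to\infty$,*
$$\inf\{SMSPE(\Lambda):\Lambda\text{ a lattice of density }\rho\}\sim\frac{\sigma^2\alpha\beta}{3\pi^3}\,\frac{\log^3\rho}{\rho}.\tag{4}$$
*For each fixed $H$, every family of $H$-admissible lattices attains (4). Both statements also hold with the spatial average of $MSPE$ in place of its supremum.*

*Proof.* See Appendix E. ∎

**Remark 4.1.** The estimates are uniform for parameters in compact subsets of $(0,\infty)^3$. For any prior supported on such a set, the same rotated grid therefore asymptotically minimizes the expected $SMSPE$ among lattices.

**Corollary 4.2.** *For all sufficiently large $\rho$, no lattice is G-optimal.*

*Proof.* In the standardized model, take the sparse grid $\bigcup_{j=0}^n(2^{-j}\mathbb Z\times2^{j-n}\mathbb Z)$. Its density is at most $(n+1)2^n$.

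Let $\Delta_j(x)$ be the additional variance explained, in one dimension, by the level $2^{-j}\mathbb Z$. The maximum error at spacing $d$ is $\tanh(d/2)$, so $\Delta_j\le2^{-j}$. The tensor product structure gives
$$MSPE=\sum_{j+k>n}\Delta_j(x)\Delta_k(y)\le(n+3)2^{-n}.$$
Hence $G(\rho)=O(\log^2\rho/\rho)$, which is of smaller order than (4). ∎

## 5 Retrospective design

### 5.1 Addition of sampling points

**Corollary 5.1.** *Start from a square grid with badly approximable slope, and repeatedly add the centres of all cells. The resulting nested designs attain (4), for all covariance parameters.*

*Proof.* Two steps halve the spacing and preserve the slope. One step doubles the density and replaces the dual lattice by a sublattice, so it at most doubles $H$. Apply Theorem 4.2. ∎

### 5.2 Deletion of sampling points

**Corollary 5.2.** *Let $n=F_k$ be a Fibonacci number. From the axis-parallel grid $n^{-1}\mathbb Z^2$, keep only the points $(i/n,j/n)$ with $j\equiv F_{k-1}i\pmod n$. This leaves $n$ of the $n^2$ points in each unit square, and as $k\to\infty$,*
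$$SMSPE\sim\frac{\sigma^2\alpha\beta\log^3n}{3\pi^3n}.$$

*Proof.* The nonzero dual vectors $2\pi(j_1,j_2)$ of the Fibonacci lattice satisfy
$$\max(1,|j_1|)\max(1,|j_2|)\ge F_{k-2}\ge n/3$$
(Zaremba, 1966). Apply Theorem 4.2. ∎

By (3), the full grid has $SMSPE\sim\sigma^2(\alpha+\beta)/(2n)$. Keeping only a fraction $1/n$ of its sites thus costs a factor of order $\log^3n$. Reaching the same size by deleting whole rows and columns costs a factor of order at least $\sqrt n$.

## 6 Illustration

The constant $\log 2$ in Theorem 4.1 has a geometric explanation. In standardized coordinates, surround each site by the diamond $|x|+|y|\le a/2$. On a side shared by two diamonds, two sites together explain about $2e^{-a}$ of the variance.

In the grid rotated by exactly $45^\circ$, the diamonds tile the plane. Four of them meet at each corner, where the explained variance is about $4e^{-a}$, twice what is needed. Sliding the diamonds in a pinwheel pattern opens a small hole at each corner while keeping the sides in contact. At the centre of a hole the explained variance is about $4e^{-a-s}$, so the holes can grow until $s=\log2$.

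In particular, the G-optimal design is not a minimax distance design, since a tiling has a smaller covering radius at the same density.

| Low density | Area per site giving $SMSPE=1-2e^{-a}$, up to $o(1)$ |
|---|---|
| Best axis-parallel grid | $(a+\log2)^2/4$ |
| Square grid at $45^\circ$ | $a^2/2$ |
| Best of all designs | $(a^2+\log^22)/2$ |

| High density | $SMSPE$ at density $\rho$ |
|---|---|
| Best axis-parallel grid | $\sim\rho^{-1/2}$ |
| Best lattice | $\sim\log^3\rho/(3\pi^3\rho)$ |
| Best of all designs | $O(\log^2\rho/\rho)$ |

Both tables refer to the standardized model. At low density, the best axis-parallel grid needs asymptotically twice as many sites as the G-optimal design.

## 7 Concluding remarks

For the OU sheet, the nature of the G-optimal design changes with the density. At all small densities outside an exceptional set it is a tilted square grid, and at high density it cannot be a lattice. A fixed rotation nevertheless brings the square grid within one logarithmic factor of the sparse grid rate.

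Several questions remain. We have not computed $a_0$, and we do not know whether $\Lambda_a$ fails to be optimal for some $a\in\mathcal E$. We have not determined the optimum at intermediate densities, or the sharp constant for unrestricted designs at high density.

## Appendix A. An expansion of the kriging variance

In Appendices A–D the model is standardized, and $(x,y)$ is identified with the complex number $z=(x+y)+i(x-y)$. This doubles areas. The covariance becomes $e^{-\|z-z'\|}$, where
$$\|z\|=\max(|\operatorname{Re}z|,|\operatorname{Im}z|)=|x|+|y|.$$
All distances refer to this norm, which is invariant under quarter-turns and conjugation. The lattice $\Lambda(a,s)$ becomes $\Lambda=\zeta\mathbb Z[i]$, with $\zeta=a+is$.

Put $R_X(z)=1-MSPE(z,X)$. Throughout, $a$ is large, and $c,C$ denote positive constants independent of $a$ and of the design.

A set $Y$ is *separated* if its points are at least $a/2$ apart. A *loop at $z$ in $Y$* is a closed polygonal path $\gamma=(z,p_1,\dots,p_n,z)$ with $n\ge1$, $p_j\in Y$ and $p_j\ne p_{j+1}$. Its sign is $(-1)^{n-1}$ and its length is denoted by $\ell(\gamma)$.

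**Result A.1.** *(i) If $Y$ is separated, then*
$$R_Y(z)=\sum_\gamma\operatorname{sign}(\gamma)e^{-\ell(\gamma)},\qquad\sum_\gamma e^{-\ell(\gamma)/100}\le C.\tag{A.1}$$

*(ii) Let $X$ be any design and let $d\ge2$. If $Y=\{p\in X:\|p-z\|\le d\}$ is separated, then*
$$R_X(z)=\sum_{\ell(\gamma)<2d}\operatorname{sign}(\gamma)e^{-\ell(\gamma)}+O(e^{-1.9d}).\tag{A.2}$$
*If $Y$ is empty, then $R_X(z)\le Cde^{-2d}$.*

*Proof.* (i) Separation gives
$$\sum_{q\ne p}e^{-\|p-q\|/100}\le\tfrac12\quad(p\in Y),\qquad\sum_pe^{-\|z-p\|/100}\le C.$$
Write the covariance matrix of $Y$ as $I+E$ and expand its inverse in a Neumann series. This proves (A.1). It also shows that the kriging weights satisfy $\sum_p|w_p|e^{0.99\|p-z\|}\le C$.

(ii) The function $h=k_z-\sum_{p\in Y}w_pk_p$ vanishes on $Y$. By the bound on the weights, $h,h_x,h_y,h_{xy}$ are all $O(e^{-0.99\|\cdot-z\|})$.

Let $\chi$ be a smooth function of $\|\cdot-z\|$ that equals $0$ up to $d-1$ and $1$ from $d$ on, with $\chi,\chi_x,\chi_y,\chi_{xy}$ bounded. Since $(1-\chi)h$ vanishes on $X$,
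$$R_X(z)-R_Y(z)=\|P_Xh\|_{\mathcal H}^2\le\|\chi h\|^2_{\mathcal H}\le Cde^{-1.98d}.$$
By (A.1), loops of length at least $2d$ contribute $O(e^{-1.98d})$. This proves (A.2).

If $Y$ is empty, then $h=k_z$ and the same calculation has exponent $2d$. ∎

Put $\operatorname{gap}(m)=\big||\operatorname{Re}m|-|\operatorname{Im}m|\big|$. Call $\zeta$ *non-resonant* if
$$\operatorname{gap}(m)\ge e^{-\|m\|/100}\quad\text{for all nonzero }m\in\tfrac12\Lambda.$$

**Result A.2.** *Let $\zeta$ be non-resonant. Consider a loop in $\Lambda$ of length $\ell$, based at a point of $\frac12\Lambda\setminus\Lambda$. Change its legs $m_j$ to $m_j+\Delta_j$, where $\Delta=\sum\|\Delta_j\|\le\ell/100$. Then the new length $\ell'$ satisfies*
$$e^{-\ell'}=e^{-\ell}\Big(1-\sum_jn_j\cdot\Delta_j\Big)+O(e^{-0.99\ell}\Delta^2),$$
*where $n_j$ is the gradient of the norm at $m_j$.*

*Proof.* The norm is 1-Lipschitz, and it is linear within distance $\operatorname{gap}(m_j)/2$ of $m_j$. Hence
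$$0\le\|m_j+\Delta_j\|-\|m_j\|-n_j\cdot\Delta_j\le4\|\Delta_j\|^2/\operatorname{gap}(m_j).$$
Combine this with $|e^{-t}-1+t|\le t^2e^{|t|}$ for $t=\ell'-\ell$. ∎

## Appendix B. The tilted grid

Let $z_E=\zeta/2$ be an edge midpoint and $z_H=(1+i)\zeta/2$ a cell centre.

**Result B.1.** *The equation $R_\Lambda(z_E)=R_\Lambda(z_H)$ has a unique solution $s(a)\in[0.6,0.8]$. This solution and the common value $R_0$ satisfy*
$$s(a)=\log2-4e^{-a}+O(e^{-1.4a}),\qquad R_0=2e^{-a}+3e^{-2a}+O(e^{-2.4a}).$$
*The set $\mathcal E$ of values $a$ for which $a+is(a)$ is resonant obeys the bound in Theorem 4.1.*

*Proof.* The shortest loops at $z_E$ are:

- two one-point loops of length $a$, through $0$ and $\zeta$;
- two two-point loops of length $2a$, through the same points;
- four one-point loops through $\pm i\zeta$ and $(1\pm i)\zeta$, two of each length $2a\pm s$.

At $z_H$ there are four one-point loops of length $a+s$, eight two-point loops of length $2a+s$, and four two-point loops of length $2a+2s$. All other loops at either location have length at least $2.5a-1$. By (A.1),
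$$R_\Lambda(z_E)=2e^{-a}+(4\cosh s-2)e^{-2a}+O(e^{-2.4a}),$$
$$R_\Lambda(z_H)=4e^{-a-s}-(8e^{-s}+4e^{-2s})e^{-2a}+O(e^{-2.4a}).$$

With its lattice labels fixed, the length $\ell$ of a loop is locally Lipschitz in $(a,s)$ with constant $C\ell/a$. The equation therefore reads $4e^{-s}-2=r(a,s)$, where $r$ and its local Lipschitz constant are $O(e^{-a/2})$. This gives existence, uniqueness and the expansions. It also shows that $s$ is Lipschitz, with $s'(a)=O(e^{-a/2})$ almost everywhere.

For $m=(j+ik)\zeta/2$, we have $\operatorname{gap}(m)=|Ja-Ks|/2$, where $(J,K)$ is $(j-k,j+k)$ or $(j+k,k-j)$. Also $\|m\|\ge a\max(|J|,|K|)/4$. Resonance thus forces $|K|\ge a$, $|J|\le|K|$ and
$$|s(a)/a-J/K|\le e^{-a|K|/400}.$$
The derivative of $s(a)/a$ is at most $-c/a^2$. Consequently
$$|\mathcal E\cap[A,A+1]|\le CA^2\sum_{K\ge A}Ke^{-AK/400}\le e^{-A^2/500}.$$
Summing over unit intervals proves the bound. ∎

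From now on, $s=s(a)$ and $a\notin\mathcal E$.

**Result B.2.** *$R_\Lambda(z)\ge R_0$ for every $z$.*

*Proof.* In the $(x,y)$ coordinates, take the axis-parallel rectangles whose diagonals are the edges of the grid. They leave uncovered one square of side $s$ at the centre of each cell. By symmetry, it suffices to treat one such square and one rectangle. Write $t=t_1+it_2$.

*The square.* Here $z=z_H+t$ with $|t_1|+|t_2|\le s$. The four shortest loops contribute exactly
$$2e^{-a-s}(\cosh2t_1+\cosh2t_2).$$
Apply Result A.2 to the other loops. Their linear terms cancel under the half-turn about $z_H$. By (A.1), their sum changes by $O(e^{-1.9a}|t|^2)$. Hence $R_\Lambda(z)\ge R_0$.

*The rectangle with diagonal $[0,\zeta]$.* Here $z=z_E+t$ has distances $a/2\pm t_1$ from $0$ and $\zeta$. By symmetry we may take $t_2\ge0$. Suppose $R_\Lambda(z)<R_0$. Since
$$R_\Lambda(z)\ge R_{\{0,\zeta\}}(z)=\frac{2e^{-a}\cosh2t_1-2e^{-2a}}{1-e^{-2a}},$$
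we have $t_1=O(e^{-a/2})$. The two kriging weights are then $O(e^{-a/2})$.

Adding the site $i\zeta$ raises the explained variance by at least the square of its covariance with the prediction error. This square is $\big(e^{-\|z-i\zeta\|}+O(e^{-3a/2})\big)^2$. If $t_2\ge2$, then $\|z-i\zeta\|\le a-2$, so the gain exceeds $20e^{-2a}$. This contradicts $R_\Lambda(z)<R_0$.

Thus $t_2\le2$, and the eight loops listed at $z_E$ contribute exactly
$$2e^{-a}\cosh2t_1-2e^{-2a}+4e^{-2a}\cosh s\cosh2t_2 .$$
By Result A.2 and half-turn symmetry, the sum of the remaining loops changes by $O(e^{-2.4a}|t|^2)$. Again $R_\Lambda(z)\ge R_0$, a contradiction. ∎

## Appendix C. The geometry of a competing design

Let $X$ be periodic, with $R_X\ge R_0$ everywhere. Sums and integrals are taken over a torus of periods, chosen so that every nonzero period is longer than $1000a$. Let the torus have area $\mathcal A$ and contain $N$ sites. The goal is to show that $\mathcal A\le|\zeta|^2N$.

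Let $Q_p=\{z:\|z-p\|\le a/2\}$, and let $M(z)$ be the number of squares $Q_p$, $p\in X$, containing $z$. Then
$$\mathcal A-a^2N=\int(1-M).\tag{C.1}$$
By the last assertion of Result A.1, every location is within $a/2+\log a$ of a site.

A site is *crowded* if another site is closer to it than $a-a^{3/4}$. A location is *calm* if no crowded site lies within $10a$ of it. At every $z$ within $5a$ of a calm location, (A.2) with $d=0.9a$ gives
$$\sum_{p\in X,\ \|p-z\|<0.9a}e^{a-2\|z-p\|}\ge2-e^{-a/2}.\tag{C.2}$$

A *cell* of $X$ is a convex quadrilateral $\Pi$ with vertices $p_0,\dots,p_3\in X$ such that, for some calm $z$,
$$\big\|p_j-z+\tfrac a2(1+i)i^j\big\|\le a/100\qquad(j=0,\dots,3).$$
The vertices run counterclockwise from the lower left. None of them is crowded, which has three consequences.

- A site is the $j$th vertex of at most one cell. The number of cells $N'$ is therefore at most $N$.
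- No square $Q_p$ other than those of its vertices meets $\Pi$, since the centre of such a square would be within $0.52a$ of a vertex.
- Two cells that meet share a vertex, by the same separation argument. If distinct, they occupy different angles at that vertex. Cells thus have disjoint interiors.

The four angles of a convex quadrilateral fit together into a full angle after two opposite ones are given a half-turn. Since $Q_p$ is centrally symmetric, it follows that $\int_\Pi M=a^2$.

**Result C.1.** $\displaystyle\ \mathcal A-a^2N\le\sum_\Pi(|\Pi|-a^2)+Ca^{-2}(N-N').$

*Proof.* We estimate the part of (C.1) outside the cells.

Let $N_c$ be the number of crowded sites. The square of a crowded site meets no cell, and it overlaps another square in area at least $a^{3/2}$. Since $M-1\ge M/2$ when $M\ge2$, the covered locations contribute at most $-\frac12a^{3/2}N_c$.

An uncovered location that is not calm is within $\log a$ of a square whose centre is within $11a$ of a crowded site. There are at most $CN_c$ such squares. These locations have area at most $CN_c\,a\log a$, which is absorbed by the previous term.

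We claim that, for large $a$, every calm uncovered location outside the cells is within $a^{-3}$ of some $Q_p$. Otherwise there is a sequence of counterexamples $z$ with $a\to\infty$. Move $z$ to the origin, rescale by $1/a$, and pass to a subsequence along which the nearby sites converge. The limiting unit squares have disjoint interiors and cover the ball of radius $4$. The origin is interior to none of them.

Suppose that two limiting squares containing the origin share a segment of positive length. Let $g$ be the signed gap between the corresponding original squares, measured perpendicular to that segment. Apply (C.2) halfway across the gap, at locations converging to the midpoint of the segment. All other limiting squares are at positive distance from this midpoint. Hence $2e^{-g}\ge2-e^{-c'a}$, and $g\le e^{-c'a}$, for some $c'>0$ depending on the sequence.

There are three possible configurations at the origin.

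1. *It is a corner of four squares.* Then $z$ eventually lies in a cell.
2. *It is interior to a side of each of two squares.* Then $z$ lies in the gap between them.
3. *It is interior to a side of one square, say the bottom side, and is a corner of two others.* Either $z$ is within $e^{-c'a}$ of the upper square, or it is below the tops of both lower squares. In the latter case it lies in the gap between them.

Each case is a contradiction, which proves the claim.

If $p$ is a vertex of four cells, they cover the $a^{-3}$-neighbourhood of $Q_p$. At most $4(N-N')$ sites are not of this kind, and each accounts for uncovered area at most $Ca^{-2}$. ∎

The shape of a cell is described by six numbers:
$$g_1=\operatorname{Re}(p_1-p_0)-a,\qquad g_2=\operatorname{Im}(p_2-p_1)-a,$$
$$g_3=\operatorname{Re}(p_2-p_3)-a,\qquad g_4=\operatorname{Im}(p_3-p_0)-a,$$
$$\tau_1=\operatorname{Im}(p_2-p_0)-a,\qquad\tau_2=\operatorname{Re}(p_1-p_3)-a.$$
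The edge vectors are affine functions of these numbers. In $\Lambda$, all $g_j=0$ and $\tau_1=\tau_2=s$. The cross product of the diagonals gives
$$|\Pi|=a^2+\tau_1\tau_2+\tfrac12(a-\tau_1)(g_1+g_3)+\tfrac12(a-\tau_2)(g_2+g_4)+\tfrac12(g_1+g_3)(g_2+g_4).\tag{C.3}$$

We use five *test locations* in each cell. These are the edge midpoints $z_1,\dots,z_4$, numbered like the $g_j$, and
$$z_5=\tfrac12\operatorname{Re}(p_1+p_3)+\tfrac i2\operatorname{Im}(p_0+p_2).$$

Let $\delta>0$ be a small constant, to be fixed in Appendix D. A cell is *right-handed* if
$$\varepsilon(\Pi)=(g_1,\dots,g_4,\tau_1-s,\tau_2-s)$$
has Euclidean norm at most $\delta$. It is *left-handed* if its complex conjugate is right-handed. In either case it is called *regular*. Let $D$ be $N$ minus the number of regular cells.

**Result C.2.** *There is $c_\delta>0$ such that, for large $a$,*
$$\mathcal A-|\zeta|^2N\le\sum_{\Pi\text{ regular}}(|\Pi|-|\zeta|^2)-c_\delta D.$$

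*Proof.* By Result C.1, it suffices to show that every irregular cell has area at most $|\zeta|^2-c_\delta$. Consider any sequence of cells with $a\to\infty$ and $|\Pi|-a^2\ge\log^22-o(1)$. We show that they are eventually regular.

We have $|\tau_j|\le a/50$ and $g_j\ge-a^{3/4}$. At an edge midpoint, only the two endpoints occur in (C.2), so $g_j\le e^{-a/2}$. With $g^-=\sum_j\max(-g_j,0)$, formula (C.3) yields
$$\tau_1\tau_2\ge\tfrac a3g^-+\log^22-o(1).\tag{C.4}$$

Thus $\tau_1$ and $\tau_2$ have the same sign, and both exceed $g^-$ in absolute value. Conjugation replaces them by $g_2+g_4-\tau_1$ and $g_1+g_3-\tau_2$. We may therefore assume that both are positive.

Only the four vertices occur in (C.2) at $z_5$. This location is at least $(a+\tau_1)/2$ from $p_0$ and $p_2$, and at least $(a+\tau_2)/2$ from $p_1$ and $p_3$. Hence
$$e^{-\tau_1}+e^{-\tau_2}\ge1-e^{-a/2}.$$

If $\tau_1\to\infty$ along a subsequence, then $\tau_1\tau_2\le2\tau_1(e^{-\tau_1}+e^{-a/2})\to0$, contrary to (C.4). The same applies to $\tau_2$. So both are bounded, and every limit point satisfies
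$$e^{-\tau_1}+e^{-\tau_2}\ge1,\qquad\tau_1\tau_2\ge\log^22.$$
The function $\log t\,\log(1-t)$ on $(0,1)$ has its unique maximum $\log^22$ at $t=\frac12$. Therefore $\tau_1,\tau_2\to\log2$, and (C.4) gives $g^-\to0$. ∎

## Appendix D. Proof of Theorem 4.1

We keep the setting of Appendix C. All sums over cells now run over regular cells. For a left-handed cell, every quantity is computed in the conjugate design. Put $\eta=e^{-a/10}$.

**Step 1: blocks.** Regular cells that share an edge have the same handedness, because the direction of that edge determines it.

Let $n(\Pi)\in\{0,1,\dots,\infty\}$ be the supremum of the integers $n$ for which $\Pi$ is the centre of a $(2n+1)\times(2n+1)$ block of regular cells in the plane. Denote these cells by $\Pi_\nu$, where $\nu\in\mathbb Z[i]$ and $\|\nu\|\le n$.

A block can be enlarged unless one of its vertices fails to belong to four regular cells. At most $4D$ sites fail in this way. Hence
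$$\#\{\Pi:n(\Pi)=n\}\le C(n+1)^2D\qquad(n<\infty).\tag{D.1}$$

**Step 2: the effect of distant sites.** Put $\varphi_j=\frac12e^a(R_X(z_j)-R_0)\ge0$, and define $d_j=d_j(\Pi)$ by
$$e^{-g_j}-1=\varphi_j-d_j\quad(j\le4),\qquad e^{-\tau_1}+e^{-\tau_2}-2e^{-s}=\varphi_5-d_5.\tag{D.2}$$

For small $\delta$, the left sides are exactly $\frac12e^a$ times the change, from $\Lambda$ to $X$, in the contribution of the two or four shortest loops. So $d_j$ measures the change in everything else.

We claim that there are vectors $b_{j\nu}$, independent of $X$ and $\Pi$, with $|b_{j\nu}|\le C\eta^{1+\|\nu\|}$, such that for $n=n(\Pi)$,
$$d_j=\sum_{\|\nu\|\le n}b_{j\nu}\cdot\varepsilon(\Pi_\nu)+O\Big(\sum_{\|\nu\|\le n}\eta^{1+\|\nu\|}|\varepsilon(\Pi_\nu)|^2+\eta^{1+n}\Big).\tag{D.3}$$

For $n=0$, this follows from (A.2) with $d=0.9a$, which gives $d_j=O(e^{-0.7a})$.

For finite $n\ge1$, the block covers the ball of radius $0.9na$ about $z_j$, and its only sites are its vertices. Label these vertices by points of $\Lambda$. A lattice loop of length $\ell$ visits only vertices of cells with $\|\nu\|\le0.55\ell/a$. Summing edge vectors along fixed shortest lattice paths expresses the change in each leg as a linear function of the corresponding $\varepsilon(\Pi_\nu)$. The total change satisfies
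$$\Delta\le C(\ell/a)\max_{\|\nu\|\le0.55\ell/a}|\varepsilon(\Pi_\nu)|\le\ell/100,$$
where the maximum runs over cells of the block.

By Result A.1, both $R_X(z_j)$ and $R_0$ equal the sums over loops of lattice length $\ell<1.7na$, up to $O(e^{-1.6na})$. Apply Result A.2 to these loops, other than the shortest ones already accounted for. Define $b_{j\nu}$ by summing the linear terms, multiplied by $\frac12e^a$, over all the other lattice loops of any length.

Such a loop involves $\varepsilon(\Pi_\nu)$ only if $\ell\ge a\max(1.9,\,1.8\|\nu\|)$. Moreover, (A.1) gives
$$e^a\sum_{\ell(\gamma)\ge t}\ell(\gamma)^2e^{-0.99\ell(\gamma)}\le Ce^{a-0.97t}.$$
This bounds the coefficients, the quadratic remainders and the omitted loops as claimed in (D.3). The case $n=\infty$ follows by passing to the limit.

**Step 3: summation and symmetry.** Put
$$E=\sum_\Pi|\varepsilon(\Pi)|^2,\qquad S=\Big|\sum_\Pi\sum_{j\le4}g_j\Big|+\Big|\sum_\Pi(\tau_1+\tau_2-2s)\Big|.$$

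A quarter-turn of the design preserves $d_1+\dots+d_4$ and $d_5$. It permutes the $g_j$ cyclically and exchanges $\tau_1$ with $\tau_2$. Average the expansions of these two quantities over the four quarter-turns. The sum over $\nu$ of the resulting coefficient vectors then has the form $(b,b,b,b,b',b')$, with $b,b'=O(\eta)$.

The map $\Pi\mapsto\Pi_\nu$ is injective on $\{n(\Pi)\ge\|\nu\|\}$. By (D.1), its image omits at most $C(1+\|\nu\|)^3D$ regular cells. Summing (D.3) over $\Pi$, and using the Cauchy–Schwarz inequality for the squares, we obtain
$$\Big|\sum_\Pi\sum_{j\le4}d_j\Big|+\Big|\sum_\Pi d_5\Big|\le C\eta(S+E+D),\qquad\sum_\Pi\sum_{j\le5}d_j^2\le C\eta^2(E+D).\tag{D.4}$$
In particular, no term linear in $\tau_1-\tau_2$ survives.

**Step 4: the area of a regular cell.** Put
$$\mu=\tfrac12(\tau_1+\tau_2)-s,\qquad\theta=\tfrac12(\tau_1-\tau_2),\qquad\kappa=\tfrac12e^s.$$
We have $d_j=O(\eta)$ and $\varphi_j=O(\delta)$. Taking logarithms in (D.2) gives
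$$g_j=d_j-\psi_j+O(d_j^2)\quad(j\le4),\qquad\mu=\log\cosh\theta+\kappa d_5-\psi_5+O(d_5^2),\tag{D.5}$$
where $\varphi_j/2\le\psi_j\le2\varphi_j$.

Write $\psi=\sum_{j\le5}\psi_j$ and $|d|^2=\sum_{j\le5}d_j^2$. Then (D.5) implies
$$|\varepsilon|^2\le C(\theta^2+\delta\psi+|d|^2),\qquad\mu^2\le C(\delta^2\theta^2+\delta\psi+|d|^2),$$
$$|\varepsilon|\sum_j|g_j|\le C(\delta\psi+\delta|\varepsilon|^2+|d|^2/\delta).$$

By (C.3),
$$|\Pi|-|\zeta|^2=2s\mu+\mu^2-\theta^2+\tfrac12(a-s)\sum_jg_j+O\Big(|\varepsilon|\sum_j|g_j|\Big).$$
Substitute (D.5) and use $\log\cosh\theta\le\theta^2/2$. The leading terms not containing $d$ are
$$-(1-s)\theta^2-2s\psi_5-\tfrac12(a-s)\sum_{j\le4}\psi_j .$$
Since $0.6\le s\le0.8$, we can fix an absolute $\delta$ so small that
$$|\Pi|-|\zeta|^2\le-c(|\varepsilon|^2+\psi)+2s\kappa d_5+\tfrac12(a-s)\sum_{j\le4}d_j+Ca|d|^2.\tag{D.6}$$

**Step 5: periodic designs.** Let $\Psi=\sum_\Pi\psi$. Summing (D.5) and using (D.4) gives
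$$S\le C(\Psi+E)+C\eta(S+E+D),$$
so $S\le C(\Psi+E+D)$. Now sum (D.6), and apply (D.4) and Result C.2:
$$\mathcal A-|\zeta|^2N\le-c(E+\Psi)-c_\delta D+Ca\eta(E+\Psi+D).$$
Since $a\eta\to0$, for all sufficiently large $a$ we obtain
$$\mathcal A-|\zeta|^2N\le-c(E+\Psi+D).\tag{D.7}$$

The condition $\operatorname{dens}(X)\le\rho_a$ means $\mathcal A\ge|\zeta|^2N$, and so it forces $E=D=0$. Every site is then surrounded by four exact lattice cells of one handedness. Hence $X$ is a translate of $\Lambda$ or of its mirror image.

If $R_X\ge R_0+\lambda$ everywhere, with $0<\lambda<1$, then $\Psi\ge\lambda(N-D)$. In that case (D.7) gives
$$\mathcal A/N\le|\zeta|^2-c\lambda.\tag{D.8}$$

**Step 6: arbitrary designs.** Suppose that $\operatorname{dens}(X)\le\rho_a$ and $R_X\ge R_0+2\lambda$ everywhere, for some small $\lambda>0$. By Lemma 2.1, there is a fixed radius such that the sites within that radius of any location explain variance at least $R_0+\lambda$ there.

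Keep the sites in the window $[-T,T]^2$ of the original coordinates. Add $O(T)$ sites so that every location of the window within the fixed radius of its boundary is within distance $1$ of a site. At these locations the explained variance is at least $e^{-2}>R_0+\lambda$.

Repeat the result periodically. These designs satisfy (D.8), yet their densities tend to $\operatorname{dens}(X)$ along a sequence $T\to\infty$. This is a contradiction.

Therefore $G(\rho_a)\ge1-R_0$. Result B.2 shows that $\Lambda_a$ attains this value, which proves (i). Step 5 proves (ii), and Result B.1 gives (iii). ∎

## Appendix E. Proof of Theorem 4.2

Return to the standardized $(x,y)$ coordinates. Let $V=4\pi^2\rho$ be the covolume of $\Lambda^*$, and let $L=\log V$. Put
$$P(\omega)=\langle\omega_1\rangle\langle\omega_2\rangle,\qquad f=4/P^2,\qquad F(\omega)=\sum_{m\in\Lambda^*}f(\omega+m).$$
The spectral density is $f/(4\pi^2)$.

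Predictors based on $\Lambda$ correspond to $\Lambda^*$-periodic functions of $\omega$. On each coset of $\Lambda^*$, the best constant approximation to $e^{i\omega\cdot z}$ is its $f$-weighted mean. This gives the classical formula (compare Künsch et al., 2005)
$$MSPE(z,\Lambda)=\frac1{4\pi^2}\sum_{m\in\Lambda^*\setminus\{0\}}c_m(1-\cos m\cdot z),\qquad c_m=\int\frac{f(\omega)f(\omega+m)}{F(\omega)}\,d\omega.\tag{E.1}$$

The spatial average is $I/(4\pi^2)$, where $I=\sum_{m\ne0}c_m$. Put $I_0=16\pi L^3/(3V)$, so that $I_0/(4\pi^2)=L^3/(3\pi^3\rho)$. It suffices to prove two bounds:

- $I\ge(1-o(1))I_0$ for all lattices;
- the sum in (E.1) is at most $(1+o(1))I_0$, uniformly in $z$, for admissible lattices.

Let $\Gamma_U=\{P\le U\}$. Its area is $O(U\log2U)$, and $\int_{P>U}f=O(U^{-1}\log2U)$. Define
$$J_U(m)=\int_{\{\omega,\ \omega+m\in\Gamma_U\}}\frac{4\,d\omega}{P(\omega)^2+P(\omega+m)^2},\qquad r(m)=\big(\langle m_1\rangle^2+\langle m_2\rangle^2\big)^{1/2}.$$

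**Result E.1.** *Let $\sqrt V\le U\le V$. Then $J_U(m)=0$ unless $|m_1|,|m_2|\le2U$, and always $J_U(m)\le CL/P(m)$. If $P(m)\ge VL$, then*
$$J_U(m)=\frac{16\pi}{P(m)}\Big(\log_+\frac U{r(m)}+O(1)\Big).$$

*Proof.* Split the domain into four regions, according to whether $|\omega_j|\le|\omega_j+m_j|$ for $j=1,2$. The map $\omega\mapsto-m-\omega$ pairs these regions.

If both inequalities hold, then $P(\omega+m)\ge P(m)/4$. This region is empty when $P(m)>4U$. Otherwise it contributes at most
$$C\int\frac{d\omega}{P(\omega)^2+P(m)^2}\le\frac{CL}{P(m)}.$$

If only the first inequality holds, put $t_1=\omega_1$, $t_2=\omega_2+m_2$ and $u=(t_1\langle m_2\rangle,\,t_2\langle m_1\rangle)$. Then $d\omega=du/P(m)$, and
$$P(\omega)\ge\tfrac12\langle t_1\rangle\langle m_2\rangle,\qquad P(\omega+m)\ge\tfrac12\langle m_1\rangle\langle t_2\rangle.$$
So $|u|\le3U$, and the integrand is at most $16/(|u|^2+r(m)^2)$. This proves the general bound.

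If $P(m)\ge VL$, the same inequalities give $\langle t_j\rangle\le2\langle m_j\rangle/L$. The integrand is then $(4+O(1/L))/(|u|^2+r(m)^2)$. When $r(m)\le U/2$, the region contains the disc $|u|\le U/2$. In all cases it therefore contributes
$$\frac{8\pi}{P(m)}\Big(\log_+\frac U{r(m)}+O(1)\Big),$$
and the paired region contributes the same. ∎

**Result E.2.** *Suppose that $P(m)\ge V/H$ on $\Lambda^*\setminus\{0\}$, where $1\le H\le L^4$. Let $A,B\ge1$.*

*(i) The rectangle $[-A,A]\times[-B,B]$ contains at most $CHAB/V$ nonzero points of $\Lambda^*$.*

*(ii) If $A,B\ge L^5$ and $AB\ge VL^5$, then the lattice $\{(m_1/A,m_2/B):m\in\Lambda^*\}$ has a basis of vectors of length $O(L^{-1/2})$.*

*Proof.* (i) If $AB<V/(2H)$, there are no such points. Otherwise, cover the rectangle by $CHAB/V$ rectangles with sides at least $1$ and area less than $V/(2H)$. Each contains at most one lattice point.

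(ii) The length $\lambda$ of a shortest vector satisfies $(1+\lambda A)(1+\lambda B)\ge V/H$. The vectors of a reduced basis therefore have length at most
$$\frac{CV}{AB\lambda}\le C\max\Big(\frac H{\min(A,B)},\ \sqrt{\frac{HV}{AB}}\Big).\qquad∎$$

We shall also use the identity
$$\iint_{\{u,v\le L,\ u+v\ge L\}}\big(L-\max(u,v)\big)\,du\,dv=L^3/12.\tag{E.2}$$

**The lower bound.** We may assume $I\le I_0$. For each nonzero $m\in\Lambda^*$,
$$I=\int\frac{f(F-f)}F\ge\int\frac{f(\omega)f(\omega+m)}{f(\omega)+f(\omega+m)}\,d\omega\ge\frac c{P(m)}.$$
The last step restricts the integral to $|\omega_j|\le\langle m_j\rangle$. Thus Result E.2 applies with $H=L^4$. Take $U=V/L^9$.

For summable positive numbers $f_i$ with sum $F$, and any finite index set $\mathcal I$,
$$\sum_{i\ne j}\frac{f_if_j}F\ \ge\sum_{\substack{i,j\in\mathcal I\\ i\ne j}}\frac{f_if_j}{f_i+f_j}\ -\sum_{\substack{i,j,k\in\mathcal I\\ \text{distinct}}}\min(f_i,f_j,f_k).\tag{E.3}$$
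To see this, note that the left side equals $F-\sum f_i^2/F$ and is nondecreasing in each $f_i$. We may therefore drop the terms outside $\mathcal I$. Then
$$\frac{f_if_j}{f_i+f_j}-\frac{f_if_j}F=\sum_{k\ne i,j}\frac{f_if_jf_k}{(f_i+f_j)F},$$
and each summand is at most $\min(f_i,f_j,f_k)$.

Apply (E.3) on each coset of $\Lambda^*$, with $\mathcal I$ its intersection with $\Gamma_U$, and integrate over the cosets. This gives
$$I\ge\sum_{m\ne0}J_U(m)-T,$$
where $T$ is the integral of the triple sum.

To bound $T$, cover $\Gamma_u$, for dyadic $u\le2U$, by $O(L)$ centred rectangles with half-sides $A,B\ge1$ and $AB=2u$. Take three of them with $A_1\le A_2\le A_3$, and consider three distinct congruent points, one in each.

By Result E.2(i), there are at most $CHA_2B_1/V$ choices for the difference of the first two points. There are at most $CHA_3B_2/V$ choices for the difference of the last two. Given both differences, the middle point ranges over a set of area at most $4A_1B_3$.

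The triples in $\Gamma_u$ thus have total measure at most $CL^3H^2u^3/V^2$. Grouping triples by their largest value of $P$ gives
$$T\le C\sum_{u}u^{-2}\,\frac{L^3H^2u^3}{V^2}\le\frac{CL^3H^2U}{V^2}=O(L^2/V).$$

Finally, restrict $\sum J_U(m)$ to dyadic rectangles on which $L^6\le|m_1|,|m_2|\le U$ and $|m_1m_2|\ge VL^6$. By Result E.2(ii), lattice sums over these rectangles are uniformly asymptotic to $1/V$ times the corresponding integrals. Result E.1 and (E.2), over the four quadrants, give
$$\sum_{m\ne0}J_U(m)\ge(1-o(1))\,\frac{16\pi}V\cdot4\cdot\frac{L^3}{12}=(1-o(1))I_0 .$$

**The upper bound.** Now let $P(m)\ge V/H$ with $H$ fixed. Pairs in (E.1) with a frequency outside $\Gamma_V$ contribute at most $4\int_{P>V}f=O(L/V)$. For the other pairs, use $F(\omega)\ge f(\omega)+f(\omega+m)$. It remains to bound
$$\sum_{m\ne0}J_V(m)(1-\cos m\cdot z).$$

Call $m$ *principal* if $L^7\le|m_1|,|m_2|\le Ve^{-\sqrt L}$ and $|m_1m_2|\ge VL^7$. The other nonzero $m$ with $J_V(m)>0$ lie in $O(L^{3/2})$ classes on which $\langle m_1\rangle$ and $\langle m_2\rangle$ have fixed dyadic size. By Results E.1 and E.2(i), each class contributes $O(L/V)$. Their total is $o(I_0)$.

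Let $\phi(t)=e^{-\pi t^2}$ and $\Omega=\{L^5\le A,B\le V,\ AB\ge VL^5\}$. Define
$$K(m)=64\pi\iint_\Omega\phi(m_1/A)\,\phi(m_2/B)\,\log\frac V{\max(A,B)}\ \frac{dA\,dB}{A^2B^2}.$$

We have $\int_0^\infty\phi(t/A)A^{-2}\,dA=1/(2|t|)$, and the range $|t|/L\le A\le|t|L$ carries a fraction $1-o(1)$ of this integral. Result E.1 therefore gives $J_V(m)\le(1+o(1))K(m)$ uniformly for principal $m$.

The function $K$ is a positive mixture of Gaussians. By Poisson summation,
$$\sum_{m\in\Lambda^*}K(m)\cos m\cdot z\ge0\qquad\text{for every }z.$$
Also, Result E.2(ii) gives $\sum_{m\in\Lambda^*}\phi(m_1/A)\phi(m_2/B)=(1+o(1))AB/V$ uniformly on $\Omega$. With (E.2), it follows that
$$\sum_{m\in\Lambda^*}K(m)(1-\cos m\cdot z)\le\sum_{m\in\Lambda^*}K(m)=(1+o(1))\,\frac{64\pi}V\cdot\frac{L^3}{12}=(1+o(1))I_0 .$$

This proves the upper bound. Undoing the standardization replaces $\rho$ by $\rho/(\alpha\beta)$, multiplies the error by $\sigma^2$, and changes $H$ only by a constant factor. ∎

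## References

Baran, S., Sikolya, K. and Stehlík, M. (2013). On the optimal designs for the prediction of Ornstein–Uhlenbeck sheets. *Statistics & Probability Letters* 83.

Baran, S., Sikolya, K. and Stehlík, M. (2015). Optimal designs for the methane flux in troposphere. *Chemometrics and Intelligent Laboratory Systems* 146.

Bétermin, L., Faulhuber, M. and Steinerberger, S. (2021). A variational principle for Gaussian lattice sums. arXiv:2110.06008.

Bourne, D. and Cristoferi, R. (2021). Asymptotic optimality of the triangular lattice for a class of optimal location problems. *Communications in Mathematical Physics* 387.

Byrenheid, G., Kämmerer, L., Ullrich, T. and Volkmer, T. (2017). Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. *Numerische Mathematik* 136.

Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2021). G-optimal grid designs for kriging models. arXiv:2111.06632.

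Dette, H. and Solinus, R. (2026). Optimal sampling designs for spatio-temporal prediction. arXiv:2612.18430.

Frolov, K. K. (1976). Upper error bounds for quadrature formulas on function classes. *Doklady Akademii Nauk SSSR* 231.

He, X. (2017). Rotated sphere packing designs. *Journal of the American Statistical Association* 112.

Johnson, M. E., Moore, L. M. and Ylvisaker, D. (1990). Minimax and maximin distance designs. *Journal of Statistical Planning and Inference* 26.

Künsch, H. R., Agrell, E. and Hamprecht, F. A. (2005). Optimal lattices for sampling. *IEEE Transactions on Information Theory* 51.

McBratney, A. B., Webster, R. and Burgess, T. M. (1981). The design of optimal sampling schemes for local estimation and mapping of regionalized variables, I. *Computers & Geosciences* 7.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR* 148.

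Temlyakov, V. N. (1993). On approximate recovery of functions with bounded mixed derivative. *Journal of Complexity* 9.

Theil, F. (2006). A proof of crystallization in two dimensions. *Communications in Mathematical Physics* 262.

Yfantis, E. A., Flatman, G. T. and Behar, J. V. (1987). Efficiency of kriging estimation for square, triangular, and hexagonal grids. *Mathematical Geology* 19.

Ylvisaker, D. (1975). Designs on random fields. In *A Survey of Statistical Design and Linear Models*. North-Holland.

Zaremba, S. K. (1966). Good lattice points, discrepancy, and numerical integration. *Annali di Matematica Pura ed Applicata* 73.
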